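\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\title{Exact Primal-Dual Solutions or Approximate Farkas Certificates\\
for an Entrywise Nearby Standard-Form LP in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every linear program (LP) in nonnegative variables is entrywise close to an LP that can be solved, or approximately certified to have no optimal solution, in almost-linear time. Let the data lie in $[-1,1]$, let $s$ count the rows, columns and nonzeros, and let $\varepsilon,\delta\le1/2$ be at least inverse polynomial in $s$. We give a deterministic algorithm that uses $s^{1+o(1)}\varepsilon^{-2}$ operations of exact real arithmetic. It changes each entry of the data by a relative amount at most $\varepsilon$, and each right-hand side and cost by at most a further $\delta$. It returns the perturbed LP together with either an exactly optimal primal-dual pair or an infeasibility certificate with residual at most $\delta$. The bound involves no condition number and needs no assumption on feasibility or on the signs and positions of the nonzeros. A single perturbation serves both the primal and the dual, which is strictly stronger than having small entrywise residuals. In particular, the algorithm finds the exact optimal support of an LP whenever that support is stable under such perturbations and the solutions have $\ell_1$-norm below $1/\delta$. The proof treats the homogeneous self-dual embedding as a flow network and balances it using dynamic minimum-ratio cycles and cuts.
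\end{abstract}

\section{Introduction}
\label{sec:intro}

Large linear programs are usually sparse, and one would like to solve them at a cost close to that of reading the data. Interior-point methods have iteration bounds that depend only logarithmically on conditioning, but each iteration solves a general linear system. First-order methods have iterations of linear cost, but their linear convergence rates depend on condition measures such as Hoffman constants~\cite{AHLL}.

The homogeneous self-dual (HSD) embedding~\cite{YTM} lets either kind of method treat solvable, infeasible and unbounded problems together. Lu and Tang~\cite{LuTang} recently built a factorization-free solver, H-PDLP, on this embedding. They prove linear convergence of the underlying iteration at a rate set by a Hoffman constant, and they note that its limit may encode neither a solution nor a certificate. This raises the question of what a method with cheap iterations can guarantee on \emph{every} instance.

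We answer this question in terms of backward error. The coefficients of an LP are often known to a few significant digits, while its zeros are known exactly. An exact solution of an LP whose matrix has the same zeros and whose data agree with the input to those digits is then as informative as the data allow. We ask for such a solution, together with a dual vector that proves its optimality.

Four difficulties stand in the way.
(1) The primal and dual vectors must be exact for the same perturbed matrix. Small residuals, even entry by entry, do not ensure this.
(2) An iterative method may adjust a given coefficient many times, and the total adjustment must stay small.
(3) Removing an error in one constraint may require changes throughout the problem, which is too expensive to do at every step.
(4) A solution of the embedding may be zero or inconclusive.

Our contributions are as follows.
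\begin{enumerate}
\item We characterize the vectors that solve an entrywise perturbation of an HSD system by a family of cut conditions. Entrywise residual tests correspond to the cuts around single vertices (Proposition~\ref{prop:cuts}).

\item We give a potential-function method with two moves. One adjusts coefficients along a walk, and the other rescales a set of variables. We prove that one of them always makes progress (Lemma~\ref{lem:dichotomy}), and we implement both in subpolynomial amortized time.

\item For LPs in nonnegative variables with data in $[-1,1]$ and inverse polynomial tolerances, we obtain the $s^{1+o(1)}\varepsilon^{-2}$ bound stated in the abstract (Theorem~\ref{thm:main}). Any dual solution or approximate certificate of primal infeasibility that the algorithm returns is also valid for the original data.

\item We deduce that feasible LPs with variables in $[0,1]$ always yield an optimal pair when $\delta$ is small enough, and that stable optimal supports are found exactly (Corollaries~\ref{cor:bounded} and~\ref{cor:support}).
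\end{enumerate}

These are complexity results. The algorithm is sequential, reads individual matrix entries, and uses two published dynamic graph data structures with large subpolynomial overheads. We make no claim about its practical speed.

\subsection{Related literature}

\paragraph{Homogeneous embeddings and first-order methods.}
The HSD embedding was developed for interior-point methods~\cite{YTM} and later combined with operator splitting~\cite{SCS} and with a generalized primal-dual hybrid gradient method~\cite{LuTang}. The skew-symmetric system of~\cite{LuTang}, in which one scale variable is shared by all coordinates, is our starting point. Our scaling move in effect gives a scale variable to every set of coordinates. Among first-order methods, that of Cole et al.~\cite{CHTV} depends only logarithmically on the right-hand side and cost, and polynomially on the dimension and the circuit imbalance of the matrix.

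\paragraph{Backward error and perturbation theory.}
Oettli and Prager~\cite{OP} characterized the entrywise backward error of a linear system, and Proposition~\ref{prop:cuts} is a primal-dual counterpart of their result. Perturbation theory for LP was developed in~\cite{Renegar,CC}, and Rohn~\cite{Rohn} studied bases that remain optimal under entrywise uncertainty. The closest work in aim is that of Derezi\'nski, Nakatsukasa and Rebrova~\cite{DNR}. They solve an $n\times n$ linear system to normwise backward error $\varepsilon$ in $O(n^2\log(n)/\varepsilon)$ time, whatever its condition number. Their perturbations need not preserve zeros, and there is no dual vector to match.

\paragraph{Fast algorithms for LP.}
General LPs can be solved to high accuracy in about matrix multiplication time~\cite{CLS,Truly}, and in nearly linear time when they are sufficiently tall and dense~\cite{BLLSSSW}. These methods depend only logarithmically on the accuracy, but their bounds are at least quadratic for a sparse matrix with comparable numbers of rows and columns. Nearly or almost linear bounds are known for special classes, such as packing and covering~\cite{Young} and minimum-cost flow~\cite{CKLPPS}. We know of no published almost-linear bound for computing an exactly optimal pair of an entrywise perturbation of a general sparse LP.

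We borrow three ideas. Making many steps that are short in an $\ell_1$-norm, and finding them from lazily updated data, comes from~\cite{CKLPPS}. Exponential edge lengths come from multiplicative-weights flow algorithms~\cite{GK07}. Moving in the direction of the current prices, so that a skew-symmetric term cancels, goes back to work on symmetric games~\cite{BvN,GK95}.

\section{Preliminaries}
\label{sec:prelim}

This section fixes notation (Section~\ref{subsec:notation}), defines nearby problems and certificates (Section~\ref{subsec:lp}), and states the data structures that we use (Section~\ref{subsec:ds}).

\subsection{Notation}
\label{subsec:notation}

Absolute values and inequalities of vectors and matrices are entrywise, and $\one$ is the all-ones vector. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. We write $e\ni i$ when $i$ is an end of the edge $e$. Time is counted in exact operations on real numbers, including $\exp$ and $\log$. A positive quantity is \emph{polynomially bounded} if it lies in $[s^{-C},s^{C}]$, where $s$ is the input size and $C$ is a fixed constant. Terms written $s^{o(1)}$ may depend on $C$.

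\subsection{Nearby linear programs and certificates}
\label{subsec:lp}

We consider the LP and its dual
\begin{equation}
\min\{c^\top x: Ax-b\in\mathcal S,\ x\ge0\},
\qquad
\max\{b^\top y: A^\top y\le c,\ y\in\mathcal S^*\}.
\label{eq:lp}
\end{equation}
Here $A\in\mathbb R^{m\times n}$, the cone $\mathcal S$ is a product of copies of $\mathbb R_+$ (inequality rows) and $\{0\}$ (equality rows), and $\mathcal S^*$ is its dual cone. The size is $s:=m+n+\operatorname{nnz}(A)$. An \emph{$(\varepsilon,\delta)$-neighbor} of \eqref{eq:lp} is an LP with the same cone $\mathcal S$ whose data satisfy
\begin{equation}
|\widetilde A-A|\le\varepsilon|A|,
\qquad
|\widetilde b-b|\le\varepsilon|b|+\delta\one,
\qquad
|\widetilde c-c|\le\varepsilon|c|+\delta\one .
\label{eq:neighbor}
\end{equation}

A \emph{$\delta$-certificate of primal infeasibility} is a vector $y\in\mathcal S^*$ with $b^\top y\ge1$ and $A^\top y\le\delta\one$. It proves that every feasible $x$ has $\|x\|_1\ge1/\delta$, since $1\le y^\top Ax\le\delta\|x\|_1$. A \emph{$\delta$-certificate of dual infeasibility} is a vector $x\ge0$ with $c^\top x\le-1$ such that $Ax$ is within $\ell_\infty$-distance $\delta$ of $\mathcal S$. It proves in the same way that every dual feasible $y$ has $\|y\|_1\ge1/\delta$. These are the ratio tests used by solvers such as H-PDLP.

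\subsection{Dynamic graph data structures}
\label{subsec:ds}

In this subsection, graphs may have parallel edges and change by edge insertions and deletions. Their sizes and the number of operations are $s^{O(1)}$. Lengths and capacities are polynomially bounded, and gains have absolute value $s^{O(1)}$. Both theorems hold with some $\kappa_0=s^{o(1)}$, and initialization costs $\kappa_0$ per edge. Both data structures are deterministic, so updates may depend on earlier answers. We reverse the signs in the original statements so that ratios are maximized.

\begin{thm}[Minimum-ratio cycles~\cite{CKLMP}, building on~\cite{KMP}]
\label{thm:cycle}
Let each edge have a length and a gain, where the gain changes sign with the direction of traversal. The following can be maintained in amortized time $\kappa_0$ per update.
\begin{enumerate}
\item A forest $\mathcal F$, changed by explicit links and cuts, with a map from its vertices to those of the graph. Each forest edge either is a \emph{copy} of a current graph edge joining the images of its ends, or has both ends mapped to one vertex. Each graph edge has at most $\kappa_0$ copies.
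\item A closed walk, given as a concatenation of at most $\kappa_0$ single edges and images of paths of $\mathcal F$. Its ratio of gain to length, with every traversal counted, is at least $1/\kappa_0$ times the largest ratio of a cycle.
\end{enumerate}
\end{thm}

\begin{thm}[Minimum-ratio cuts~\cite{BCKLMPS}]
\label{thm:cut}
Let each edge $e=(i,j)$ have a capacity $\omega_e$ and a gain $g_e$, and put $\Lambda(h):=\sum_e\omega_e|h_i-h_j|$ and $\mathcal G(h):=\sum_eg_e(h_i-h_j)$. Fix $\eta>0$. A vector $\pi$ of vertex potentials can be maintained in amortized time $\kappa_0$ per update, per query of a difference $\pi_i-\pi_j$, and per \emph{step}. A step adds to $\pi$ a multiple $h$ of the indicator vector of a vertex set, with
\[
\Lambda(h)\le\eta,
\qquad
\mathcal G(h)\ge\frac{\eta}{\kappa_0}\max_{\Lambda(h')>0}\frac{\mathcal G(h')}{\Lambda(h')}.
\]
It then reports a set of edges that includes every edge for which $\omega_e(\pi_i-\pi_j)$ has changed by at least $\eta$ since the edge was inserted or last reported. The amortized number of reported edges is at most $\kappa_0$ per step.
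\end{thm}

Theorem~\ref{thm:cut} is the cut-toggling structure of~\cite{BCKLMPS} with detection threshold one and potentials scaled by $\eta$.

We also use top trees~\cite{AHLT}. A top tree represents each tree of a dynamic forest by a binary hierarchy of connected edge sets, called clusters, of height $O(\log s)$. A cluster with two boundary vertices has a \emph{cluster path} joining them. Unless the cluster is a single edge, this path is the concatenation of the cluster paths of one or both children. A link, a cut, or an \emph{expose}, which makes a given path the path of the root cluster, takes $O(\log s)$ splits and joins of root clusters. Standard augmentations give path sums, selection of the $j$th marked edge on a path, addition of a number along a path, and path minima, each in polylogarithmic time.

\section{The Embedding as a Flow Network}
\label{sec:flow}

Suppose for now that all rows are inequalities. The HSD system of \eqref{eq:lp} in the variable $z=(x,y,\tau)$ is
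\begin{equation}
z\ge0,\quad Qz\ge0,
\qquad
Q=Q(A,b,c):=
\begin{bmatrix}
0&-A^\top&c\\
A&0&-b\\
-c^\top&b^\top&0
\end{bmatrix}.
\label{eq:hsd}
\end{equation}
A pair $(x,y)$ is optimal exactly when $(x,y,1)$ solves \eqref{eq:hsd}. The skew-symmetric matrices $Q'$ with $|Q'-Q|\le\varepsilon|Q|$ are exactly the embeddings of the $(\varepsilon,0)$-neighbors.

Regard $z_iQ_{ij}z_j$ as a flow from $j$ to $i$. The net inflow at $i$ is $z_i(Qz)_i$, and these inflows sum to zero. A solution of \eqref{eq:hsd} therefore defines a circulation. Perturbing $Q$ adds a flow of at most $\varepsilon z_i|Q_{ij}|z_j$ on each edge.

\begin{prop}
\label{prop:cuts}
Let $Q$ be skew-symmetric and $z\ge0$. There is a skew-symmetric $Q'$ with $|Q'-Q|\le\varepsilon|Q|$ and $Q'z\ge0$ if and only if $(Qz)_i\ge-\varepsilon(|Q|z)_i$ whenever $z_i=0$, and
\begin{equation}
|z_S^\top Qz_{S^c}|\le\varepsilon\,z_S^\top|Q|z_{S^c}
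\qquad\text{for every index set }S.
\label{eq:cuts}
\end{equation}
\end{prop}

\begin{proof}
Since $z^\top Q'z=0$, the condition $Q'z\ge0$ forces $(Q'z)_i=0$ on the support of $z$. These equations involve only entries with both indices in the support. They say that the added flow cancels the net inflows $z_i(Qz)_i$. By Gale's feasibility theorem~\cite{Gale}, such a flow exists within the capacities $\varepsilon z_i|Q_{ij}|z_j$ if and only if \eqref{eq:cuts} holds. If $z_i=0$, the pair of entries $(i,j)$ and $(j,i)$ affects only row $i$ of $Q'z$. The largest attainable value of that row is $(Qz)_i+\varepsilon(|Q|z)_i$.
\end{proof}

Entrywise residual tests check \eqref{eq:cuts} only for singletons, and this is not enough. Take two independent copies of the LP
\[
\min\{x_n:\ x_1\ge1,\ x_k-x_{k-1}\ge0\ (2\le k\le n),\ x\ge0\}.
\]
In the first copy, put $x_k=2^{(k-1)/(n-1)}$ and $y=\one$. In the second, put $x=\one$ and $y_k=2^{(n-k)/(n-1)}$. Every row of $Ax\ge b$ and of $A^\top y\le c$ holds with equality up to relative error $O(1/n)$, and the duality gap is zero. Yet if $S$ consists of the primal and dual variables of the first copy, \eqref{eq:cuts} reads $1\le3\varepsilon$.

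The next two sections construct a perturbation $Q'$ and a normalized vector $z\ge0$ such that $Q'z$ is nonnegative up to any prescribed inverse polynomial error, however large $\varepsilon$ is by comparison.

\section{Balancing the Network}
\label{sec:method}

We define a potential function (Section~\ref{subsec:potential}) and two moves that increase it (Section~\ref{subsec:moves}). We then bound the number of moves (Section~\ref{subsec:bounds}) and show that a move always exists (Section~\ref{subsec:exists}).

Throughout, $Q$ is an $N\times N$ skew-symmetric matrix with no zero row and $O(s)$ nonzeros. Their absolute values are at most one and are polynomially bounded, as are the tolerances $\varepsilon,\zeta\le1$. Let $\Gamma=(V,E)$ be the undirected support graph of $Q$. Write $d_i\ge1$ for its degrees and $D:=\sum_id_i$.

Let $\kappa=s^{o(1)}$ be a sufficiently large constant multiple of $\kappa_0\log s$, and set
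\begin{equation}
\begin{gathered}
M:=\frac{32N^2}{\zeta^2},
\qquad
B:=2D+D\log\bigl(2(2M)^{3/2}\bigr),\\
\gamma:=\frac{\varepsilon}{2\log(4M^2B)},
\qquad
\alpha:=\frac{\gamma}{\kappa^3},
\qquad
\eta:=\frac{\gamma}{\kappa^5}.
\end{gathered}
\label{eq:parameters}
\end{equation}
Note that $\kappa\eta=\alpha/\kappa$. In error estimates, the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\kappa$ is large compared with them.

\subsection{The potential function}
\label{subsec:potential}

The state consists of a vector $z>0$, a \emph{load} $\lambda_e\ge0$ for each edge, and a collection of \emph{arcs}. An arc $k$ from $j$ to $i$ has a real coefficient $t_k$ and carries the flow $f_k:=t_kz_iz_j$. Each edge $e$ of $\Gamma$, oriented from $j$ to $i$, is an arc with initial coefficient $Q_e:=Q_{ij}$.

The other arcs are \emph{shortcuts}. A shortcut stands for a walk in $\Gamma$ between its ends, and holds a perturbation that has not yet been written to the edges of that walk. To \emph{split} a shortcut is to remove it and add its current flow to arcs that stand for consecutive pieces of its walk.

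Let $F_{ij}$ be the net flow from $j$ to $i$ over all arcs, so that $F$ is skew-symmetric. Each vertex receives a \emph{supply} $q_i$ and has a \emph{surplus} $\sigma_i$:
\begin{equation}
q_i:=2d_iz_i^{3/2},
\qquad
\sigma_i:=q_i+\sum_jF_{ij}.
\label{eq:surplus}
\end{equation}
The method makes $z$ large while keeping every surplus positive. Flows are quadratic in $z$, so the supplies eventually become negligible.

For an edge $e=ij$, define
\begin{equation}
w_e:=|Q_e|z_iz_j,
\qquad
\psi_e:=\frac{\exp(\lambda_e/\gamma)}{z_iz_j},
\qquad
\ell_e:=\frac{2(1+\psi_e)}{\gamma w_e}.
\label{eq:edge}
\end{equation}
The potential is
\begin{equation}
\Phi:=\sum_id_i\Bigl(\log\frac{\sigma_i}{d_i}-\frac{d_i}{\sigma_i}\Bigr)-\sum_e\psi_e .
\label{eq:potential}
\end{equation}
The load will bound the relative perturbation of an edge. The form of $\psi_e$ lets an edge take on more load as its endpoints grow. The \emph{price} of a vertex is
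\begin{equation}
p_i:=\frac{\partial\Phi}{\partial\sigma_i}=\frac{d_i}{\sigma_i}+\frac{d_i^2}{\sigma_i^2},
\qquad\text{so that}\qquad
p_i\sigma_i\ge d_i\ge1 .
\label{eq:price}
\end{equation}

The algorithm chooses its moves from stored values $\bar z_i$, $\bar\sigma_i$ and $\bar\lambda_e$. Other barred quantities are computed from these and from the exact coefficients $t_k$. Section~\ref{sec:implementation} maintains the following invariants.
\begin{itemize}
\item[(I1)] For every edge $e=ij$,
\[
|t_e-Q_e|z_iz_j+\sum_{\text{shortcuts }k}n_k(e)|f_k|\le2\lambda_ew_e,
\]
where $n_k(e)$ counts the traversals of $e$ by the walk of $k$.
\item[(I2)] Every vertex $i$ is an end of at most $\kappa d_i$ arcs.
\item[(I3)] The numbers $z_i/\bar z_i$, $\sigma_i/\bar\sigma_i$ and $\exp((\lambda_e-\bar\lambda_e)/\gamma)$ are all $1+O(\kappa\eta)$.
\end{itemize}

\subsection{Routing and scaling}
\label{subsec:moves}

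\paragraph{Routing move}
Let $P$ be a walk in $\Gamma$ from $u$ to $v$ whose length $\bar\ell(P)$ satisfies
\begin{equation}
\bar p_v-\bar p_u\ge\alpha(\bar p_u+\bar p_v)+\bar\ell(P).
\label{eq:route}
\end{equation}
The move adds the flow $\varphi:=\eta/\bar p_v$ to arcs whose walks concatenate to $P$, creating shortcuts as needed. It adds $\varphi/\bar w_e$ to $\lambda_e$ for each traversal of $e$. Thus $\sigma_u$ falls by $\varphi$, $\sigma_v$ rises by $\varphi$, and no other surplus changes.

\paragraph{Scaling move}
For $h\in\mathbb R^N$, consider replacing each $z_i$ by $z_i\exp(h_i)$, with coefficients and loads fixed. The new surplus is
\begin{equation}
\sigma_i^+=e^{2h_i}\Bigl[\sigma_i+q_i\bigl(e^{-h_i/2}-1\bigr)+\sum_jF_{ij}\bigl(e^{h_j-h_i}-1\bigr)\Bigr].
\label{eq:scaled}
\end{equation}
The derivative of $\Phi$ in the direction $h$, and the norm in which we measure $h$, are
\begin{align}
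\mathcal G(h)&:=\sum_i\Bigl[p_i\bigl(2\sigma_i-\tfrac12q_i\bigr)+\sum_{e\ni i}\psi_e\Bigr]h_i
+\sum_{k:\,j\to i}f_k(p_i+p_j)(h_j-h_i),
\label{eq:gain}\\
\Lambda(h)&:=\sum_i\Bigl[p_i(\sigma_i+q_i)+\sum_{e\ni i}(1+\psi_e)\Bigr]|h_i|
+\sum_{k:\,j\to i}\bigl[1+|f_k|(p_i+p_j)\bigr]|h_j-h_i|.
\label{eq:length}
\end{align}
A scaling move applies a vector $h$ with
\begin{equation}
\bar\Lambda(h)\le\eta,
\qquad
\bar{\mathcal G}(h)\ge\alpha\eta .
\label{eq:scale}
\end{equation}
Comparing coefficients and using (I3) gives, for every $h$,
\begin{equation}
|\bar{\mathcal G}(h)-\mathcal G(h)|+|\bar\Lambda(h)-\Lambda(h)|\le O(\kappa\eta)\Lambda(h).
\label{eq:stale}
\end{equation}

\begin{lem}
\label{lem:progress}
If \textup{(I3)} holds and $\sigma>0$, then either move keeps $\sigma>0$ and increases $\Phi$ by at least $\alpha\eta/2$.
\end{lem}

\begin{proof}
In a routing move, $\bar p_u\le\bar p_v$, so \eqref{eq:price} gives $\varphi\le2\eta\min\{\sigma_u,\sigma_v\}$. Both surpluses stay positive, and both prices change by a factor $1+O(\eta)$. The first sum in \eqref{eq:potential} therefore increases by at least
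\[
\varphi(\bar p_v-\bar p_u)-O(\kappa\eta^2)\ge\alpha\eta+\varphi\bar\ell(P)-O(\kappa\eta^2).
\]
The load increments $\Delta_e$ satisfy $\sum_e(1+\bar\psi_e)\Delta_e/\gamma=\varphi\bar\ell(P)/2\le\eta/2$. Hence $\sum_e\psi_e$ increases by
\[
\sum_e\psi_e\bigl(\exp(\Delta_e/\gamma)-1\bigr)\le2\sum_e\bar\psi_e\Delta_e/\gamma\le\varphi\bar\ell(P).
\]
The net increase of $\Phi$ is at least $\alpha\eta-O(\kappa\eta^2)\ge\alpha\eta/2$.

In a scaling move, $\Lambda(h)\le2\eta$ by \eqref{eq:stale}. Put
\[
\mu_i:=(\sigma_i+q_i)|h_i|+\sum_{k\ni i}|f_k||h_j-h_i|,
\]
where $j$ is the other end of $k$. Then $\sum_ip_i\mu_i\le2\eta$, so \eqref{eq:price} gives $\mu_i\le2\eta\sigma_i$ and $|h_i|\le2\eta$. By \eqref{eq:scaled}, the change $\sigma_i^+-\sigma_i$ is $O(\mu_i)$ and differs from its linearization by $O(\eta)\mu_i$. Thus $\sigma_i^+>0$, and $p_i$ changes by a factor $1+O(\eta)$. Each $\psi_e$ is multiplied by $\exp(-h_i-h_j)$. It follows that $\Phi$ changes by $\mathcal G(h)+O(\eta)\Lambda(h)$. By \eqref{eq:scale} and \eqref{eq:stale}, this is at least $\alpha\eta-O(\kappa\eta^2)\ge\alpha\eta/2$.
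\end{proof}

\begin{algorithm}[t]
\caption{Balancing a skew-symmetric system}
\label{alg:balance}
\begin{algorithmic}[1]
\STATE Set $z\gets\one$, $\lambda\gets0$ and $t_e\gets Q_e$, and store exact values.
\WHILE{$\max_i\bar z_i<M$}
\STATE Search for a walk satisfying \eqref{eq:route} (Section~\ref{subsec:find}).
\STATE If one is found, make a routing move. Otherwise, make a scaling move.
\STATE Refresh stored values as needed (Section~\ref{subsec:refresh}).
\ENDWHILE
\STATE Split all shortcuts down to single edges.
\RETURN $z/\|z\|_\infty$ and the skew-symmetric matrix $Q'$ with entries $t_e$.
\end{algorithmic}
\end{algorithm}

\subsection{The number of moves and the size of the perturbation}
\label{subsec:bounds}

\begin{lem}
\label{lem:bounds}
Suppose that \textup{(I3)} holds throughout Algorithm~\ref{alg:balance}. Then it makes at most $2B/(\alpha\eta)$ moves. At all times, $\lambda_e\le\varepsilon/2$, and $z_i$, $\sigma_i$, $p_i$, $w_e$, $\psi_e$ and $\ell_e$ are polynomially bounded.
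\end{lem}

\begin{proof}
Initially $\sigma_i\ge d_i$ and $\psi_e=1$, so $\Phi\ge-2D$. Lemma~\ref{lem:progress} preserves this bound and the positivity of $\sigma$. By the stopping rule and (I3), $z_i\le2M$ at all times. Since $\sum_i\sigma_i=\sum_iq_i$, concavity of the logarithm gives
\[
\sum_id_i\log\frac{\sigma_i}{d_i}\le D\log\frac{\sum_iq_i}{D}\le B-2D.
\]
Hence $\Phi$ increases by at most $B$ in total, which bounds the number of moves. The same inequality gives
\[
\sum_i\frac{d_i^2}{\sigma_i}+\sum_e\psi_e\le B.
\]
Thus $\exp(\lambda_e/\gamma)\le4M^2B$, which means $\lambda_e\le\varepsilon/2$. We also obtain $1/B\le\sigma_i\le\sum_jq_j$. Finally, $z_iz_j\ge1/B$ on every edge, so $z_i\ge1/(2MB)$. The remaining bounds follow from \eqref{eq:edge} and \eqref{eq:price}.
\end{proof}

\subsection{Existence of a move}
\label{subsec:exists}

If no routing move is found, then prices vary slowly across edges of small length. The next lemma shows that growing each variable at a rate close to its price is then a good scaling direction.

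\begin{lem}
\label{lem:dichotomy}
Suppose that \textup{(I1)--(I3)} hold, that $\sigma>0$ and all $\lambda_e\le1/2$, and that
\begin{equation}
\bar p_v-\bar p_u\le\kappa\bigl[\alpha(\bar p_u+\bar p_v)+\dist_{\bar\ell}(u,v)\bigr]
\qquad\text{for all }u,v\in V,
\label{eq:noroute}
\end{equation}
where $\dist_{\bar\ell}$ is the shortest-path distance in $\Gamma$. Then some $\rho>0$ satisfies $\bar{\mathcal G}(\rho)\ge\Omega(\gamma/\kappa)\bar\Lambda(\rho)$.
\end{lem}

\begin{proof}
Define
\[
\rho_i:=\max_v\bigl[(1-\kappa\alpha)\bar p_v-\kappa\dist_{\bar\ell}(i,v)\bigr].
\]
Taking $v=i$ gives $\rho_i\ge(1-\kappa\alpha)\bar p_i$, and \eqref{eq:noroute} gives $\rho_i\le(1+\kappa\alpha)\bar p_i$. By (I3) and the triangle inequality,
\begin{equation}
|\rho_i-p_i|\le2\kappa\alpha p_i,
\qquad
|\rho_i-\rho_j|\le\kappa\bar\ell_e\quad\text{for every edge }e=ij.
\label{eq:rho}
\end{equation}
We compare both $\Lambda(\rho)$ and $\mathcal G(\rho)$ with
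\[
R:=\sum_i\Bigl[p_i(\sigma_i+q_i)+\sum_{e\ni i}\psi_e\Bigr]\rho_i\ \ge\ \sum_id_i\rho_i .
\]

The first sum in $\Lambda(\rho)$ is at most $2R$. By (I2), $\sum_k|\rho_i-\rho_j|\le\kappa R$. For the remaining terms, \eqref{eq:rho} gives $(p_i+p_j)|\rho_i-\rho_j|\le2|\rho_i^2-\rho_j^2|$. On a shortcut, $|\rho_i^2-\rho_j^2|$ is at most the sum of the same expression over the edges of its walk. Therefore (I1), \eqref{eq:rho} and \eqref{eq:edge} yield
\begin{align*}
\sum_k|f_k|(p_i+p_j)|\rho_i-\rho_j|
&\le2\sum_{e=ij}(1+2\lambda_e)w_e|\rho_i^2-\rho_j^2|
\le4\kappa\sum_{e=ij}w_e\bar\ell_e(\rho_i+\rho_j)\\
&\le O(\kappa/\gamma)\sum_{e=ij}(1+\psi_e)(\rho_i+\rho_j)
\le O(\kappa/\gamma)R .
\end{align*}
Hence $\Lambda(\rho)\le O(\kappa/\gamma)R$.

By \eqref{eq:surplus}, the derivative of $\sigma_i$ in the direction $\rho$ equals $\rho_i(\sigma_i+q_i/2)+(F\rho)_i$. Since $\rho^\top F\rho=0$,
\[
\mathcal G(\rho)\ge\tfrac12R+p^\top F\rho=\tfrac12R+(p-\rho)^\top F\rho .
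\]
The identity $(F\rho)_i=\rho_i(\sigma_i-q_i)+\sum_jF_{ij}(\rho_j-\rho_i)$ shows that $\sum_ip_i|(F\rho)_i|\le\Lambda(\rho)$. By \eqref{eq:rho},
\[
|(p-\rho)^\top F\rho|\le2\kappa\alpha\Lambda(\rho)\le O(\kappa^2\alpha/\gamma)R=O(1/\kappa)R .
\]
Thus $\mathcal G(\rho)\ge R/4\ge\Omega(\gamma/\kappa)\Lambda(\rho)$. The claim follows from \eqref{eq:stale}, because $\kappa\eta=\gamma/\kappa^4$.
\end{proof}

\section{Implementation in Almost-Linear Time}
\label{sec:implementation}

A single move can involve a long walk or a large set of variables. We describe how to find and apply moves implicitly (Section~\ref{subsec:find}), how to keep the stored values accurate (Section~\ref{subsec:refresh}), and what this costs (Section~\ref{subsec:time}).

\subsection{Finding and applying moves}
\label{subsec:find}

We keep two graphs on $V$ and an extra vertex $o$.

\paragraph{The routing graph}
This graph contains each edge $e$ of $\Gamma$ with length $\bar\ell_e$ and gain zero. It also contains an edge $io$ for each $i$, with length $\alpha\bar p_i$ and gain $\bar p_i$ toward $o$. We maintain it by Theorem~\ref{thm:cycle} and keep the forest $\mathcal F$ in a top tree.

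If the returned walk has ratio below one, then every cycle has ratio below $\kappa$, so \eqref{eq:noroute} holds. Otherwise, its visits to $o$ divide it into excursions $o,u,\ldots,v,o$ whose values of gain minus length have a nonnegative sum. We repeatedly halve the list of excursions and keep a half with nonnegative sum, using path sums and selection of edges at $o$. This finds one excursion whose inner walk $P$ satisfies \eqref{eq:route}. The walk $P$ consists of $O(\kappa)$ single edges and forest paths.

\paragraph{Shortcuts}
Each cluster with a cluster path holds at most one shortcut, whose walk is the image of that path. To route along a forest path, we expose it and add $\varphi$ to the flow of the root cluster's shortcut. To route along a single edge, we update its coefficient directly.

Whenever the top tree splits a cluster, we split its shortcut among the children that make up its path. Flow that reaches a copy of an edge $e$ is added to the arc $e$. Newly joined clusters hold no shortcut, and a shortcut with equal ends is discarded. Flows are always converted to coefficients using the exact current values of $z$ at the two ends. These rearrangements therefore change neither $\sigma$ nor $\Phi$. Deleting an edge from the routing graph cuts all its copies, so afterward no shortcut traverses it.

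\paragraph{The scaling graph}
This graph has one edge for each term of $\bar\Lambda$, with $h_o:=0$. Thus it has
\begin{itemize}
\item a \emph{main edge} $io$ of capacity $\bar p_i(\bar\sigma_i+\bar q_i)\ge d_i$ for each vertex $i$;
\item an edge $io$ of capacity $1+\bar\psi_e$ for each incidence $e\ni i$;
\item an edge $ij$ of capacity $1+|\bar f_k|(\bar p_i+\bar p_j)$ for each arc $k$.
\end{itemize}
The gains are the corresponding coefficients of $\bar{\mathcal G}$. An edge is deleted and reinserted whenever a quantity defining it changes. We maintain this graph by Theorem~\ref{thm:cut}, with $\log z_i=\pi_i-\pi_o$, so exact values of $z$ are available by query.

When \eqref{eq:noroute} holds, Lemma~\ref{lem:dichotomy} shows that a step of this data structure has $\bar{\mathcal G}(h)\ge\Omega(\gamma/\kappa^2)\eta\ge\alpha\eta$. After subtracting $h_o$ from all coordinates, it is therefore a scaling move.

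\subsection{Refreshing stored values}
\label{subsec:refresh}

Every vertex and every edge of $\Gamma$ has a counter, which records movement since its last refresh.

To \emph{read} an edge of the scaling graph, we compute the absolute change in its potential difference since its insertion or last reading. We multiply this by its capacity and add the result to the counters of its ends in $V$. An edge is read whenever it is reported and just before it is deleted. A routing move adds $\eta$ to the counters of $u$ and $v$.

Each copy in $\mathcal F$ of an edge $e\in E$ has a meter, which sums the amounts $\varphi$ routed over it in either direction. Meters are maintained by path additions and monitored by path minima. When a meter reaches $\eta/\bar\ell_e$, or its copy is cut, we empty it and add $\bar\ell_e$ times its content to the counter of $e$. Routing over $e$ as a single edge adds $\bar\ell_e\varphi$ to that counter at once.

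After each move, we apply the following two rules until neither applies.
\begin{itemize}
\item If the counter of an edge $e$ is at least $\eta$, we \emph{refresh} $e$. We delete it from the routing graph, which empties its meters, and compute $\lambda_e$ from its counter. We then set $\bar\lambda_e:=\lambda_e$, reset the counter, and update both graphs.
\item If the counter of a vertex $i$ is at least $\eta d_i$, we \emph{refresh} $i$. We delete all edges at $i$ from the routing graph, after which no shortcut meets $i$, and then from the scaling graph. We compute $z_i$ and $\sigma_i$ exactly with $O(d_i)$ queries, store them, and reset the counter. We refresh every $e\ni i$ at the same time, and update both graphs.
\end{itemize}

\begin{lem}
\label{lem:invariants}
Invariants \textup{(I1)--(I3)} hold throughout Algorithm~\ref{alg:balance}.
\end{lem}

\begin{proof}
\emph{Invariant (I2).} The cluster of a shortcut with an end at $i$ contains a copy of an edge at $i$. There are at most $\kappa_0d_i$ such copies, and each lies in $O(\log s)$ clusters. The choice of $\kappa$ gives (I2).

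\emph{Invariant (I3).} Fix $i$ and consider the time since its last refresh. Divide the life of each scaling-graph edge at $i$ into intervals at its readings. The \emph{movement} of an interval is the capacity of the edge times the absolute net change of its potential difference.

Just before a move, the counter of $i$ is below $\eta d_i$. Each of the $O(\kappa d_i)$ current edges at $i$ has unread movement below $\eta$. The move adds at most $\eta$, and later readings only transfer unread movement to the counter. So at all times,
\begin{equation}
\text{total movement at }i\ +\ \eta\cdot\#\{\text{routing moves with an end at }i\}\ \le\ O(\kappa\eta d_i).
\label{eq:movement}
\end{equation}
The main edge has capacity at least $d_i$, so $z_i/\bar z_i=1+O(\kappa\eta)$. This holds for every vertex.

For the surplus, write
\[
\frac{\sigma_i}{z_i^2}=2d_iz_i^{-1/2}+\sum_{k\ni i}\pm\,t_k\frac{z_j}{z_i}.
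\]
While the coefficients are fixed, each term depends only on the potential difference across one edge of the scaling graph. This is the main edge for the first term and the edge of $k$ for the others. Its capacity is at least $\bar p_i\bar q_i$ or $\bar p_i|\bar f_k|$, respectively. Over one interval, the term therefore changes by at most $O(1)/(\bar p_i\bar z_i^2)$ times the movement.

Changes of coefficients affect the sum only through a routing move with an end at $i$. Such a move changes $\sigma_i$ by $\varphi\le\eta/\bar p_i$. By \eqref{eq:movement} and \eqref{eq:price},
\[
\Bigl|\frac{\sigma_i}{z_i^2}-\frac{\bar\sigma_i}{\bar z_i^2}\Bigr|
\le\frac{O(\kappa\eta d_i)}{\bar p_i\bar z_i^2}
\le O(\kappa\eta)\frac{\bar\sigma_i}{\bar z_i^2}.
\]
Hence $\sigma_i/\bar\sigma_i=1+O(\kappa\eta)$.

Between refreshes of an edge $e$, both $\bar w_e$ and $\bar\ell_e$ are constant. Its counter, its meters and the latest move account for a routed amount of at most $(\kappa+2)\eta/\bar\ell_e$. Since $\gamma\bar w_e\bar\ell_e\ge2$, we get $0\le(\lambda_e-\bar\lambda_e)/\gamma\le\kappa\eta$.

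\emph{Invariant (I1).} Routing and splitting are linear in the flows, so we may follow the flow of one routing move across one traversal of $e=ij$. Let $\theta$ be the absolute value of this flow divided by $w_e$. Initially $\theta=(1+O(\kappa\eta))\varphi/\bar w_e$. Splitting does not change $\theta$, and discarding a shortcut sets it to zero.

While the flow stays in one shortcut, with ends $u'$ and $v'$, the ratio $\theta$ is proportional to $z_{u'}z_{v'}/(z_iz_j)$. None of these four vertices is refreshed during the stay, because a refresh would first split the shortcut. By (I3), $\theta$ changes by a factor $1+O(\kappa\eta)$ during the stay.

Each split passes the flow to a cluster of smaller height, so there are at most $\kappa$ stays. Once the flow reaches the arc $e$, the ratio $\theta$ is constant. Thus $\theta\le\exp(O(\kappa^2\eta))\varphi/\bar w_e\le2\varphi/\bar w_e$ at all times, where $\varphi/\bar w_e$ is the load that the traversal added to $\lambda_e$. Summing over traversals proves (I1).
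\end{proof}

\subsection{Running time}
\label{subsec:time}

\begin{thm}[Skew-symmetric systems]
\label{thm:skew}
Let $Q$ be an $N\times N$ skew-symmetric matrix with entries in $[-1,1]$ and $N+\operatorname{nnz}(Q)=O(s)$. Let $\varepsilon,\zeta\le1$ be polynomially bounded. In deterministic time $s^{1+o(1)}\varepsilon^{-2}$, one can compute a skew-symmetric $Q'$ and a vector $z$ such that
\[
|Q'-Q|\le\varepsilon|Q|,
\qquad
z\ge0,
\qquad
\|z\|_\infty=1,
\qquad
Q'z\ge-\zeta\one .
\]
\end{thm}

\begin{proof}
Set aside the entries of absolute value below $\zeta/(2N)$. We restore them unchanged at the end, which alters each entry of $Q'z$ by at most $\zeta/2$. If a row is now zero, the corresponding unit vector is a valid output. Otherwise, run Algorithm~\ref{alg:balance}.

By induction on the moves, Lemmas~\ref{lem:bounds} and~\ref{lem:invariants} keep all data in the ranges required in Section~\ref{subsec:ds}, and Section~\ref{subsec:find} always supplies the next move. The algorithm stops after $T\le2B/(\alpha\eta)=s^{1+o(1)}\varepsilon^{-2}$ moves. Once all shortcuts are split, (I1) and $\lambda_e\le\varepsilon/2$ give $|Q'-Q|\le\varepsilon|Q|$. Before normalization, $\|z\|_\infty\ge M/2$ and $z_i(Q'z)_i=\sigma_i-q_i>-q_i$. Hence
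\[
\frac{(Q'z)_i}{\|z\|_\infty}\ge-\frac{2d_i\sqrt{z_i}}{\|z\|_\infty}\ge-\frac{2N}{\sqrt{M/2}}=-\frac\zeta2 .
\]

It remains to count operations. A reading records only movement that has actually occurred, so refreshes create no new movement. A scaling move has $\bar\Lambda(h)\le\eta$, and a routing move has $\varphi\bar\ell(P)\le\eta$. The total ever added to all counters is therefore $O(\eta T)$. It follows that the degrees of refreshed vertices sum to $O(T)$, that there are $O(T)$ edge refreshes, and that meters fill $O(T)$ times.

The routing graph thus undergoes $O(D+T)$ updates. These updates and the moves cause $(D+T)\kappa^{O(1)}$ top-tree splits and joins. Each split causes $O(1)$ queries and updates in the scaling graph, and scaling moves report at most $\kappa T$ edges. The total time is $(D+T)\kappa^{O(1)}=s^{1+o(1)}\varepsilon^{-2}$.
\end{proof}

\section{Recovering Solutions and Certificates}
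\label{sec:recovery}

We now return to \eqref{eq:lp}. The additive allowance $\delta$ in \eqref{eq:neighbor} absorbs the error left by Theorem~\ref{thm:skew} and also resolves the inconclusive case. Relaxing the LP beforehand handles equality rows and keeps the dual output valid for the original data.

\begin{thm}[Main theorem]
\label{thm:main}
Let the data of \eqref{eq:lp} lie in $[-1,1]$, and let $\varepsilon,\delta\le1/2$ be polynomially bounded. In deterministic time $s^{1+o(1)}\varepsilon^{-2}$, one can compute an $(\varepsilon,\delta)$-neighbor $(\widetilde A,\widetilde b,\widetilde c)$ together with one of the following:
\begin{enumerate}
\item[(i)] an exactly optimal primal-dual pair $(x,y)$ of the neighbor;
\item[(ii)] a $\delta$-certificate $y$ of primal infeasibility of the neighbor;
\item[(iii)] a $\delta$-certificate $x$ of dual infeasibility of the neighbor.
\end{enumerate}
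In case \textup{(i)}, $y$ is also dual feasible for the original LP, and $\widetilde c^\top x\le b^\top y$. In case \textup{(ii)}, $y$ is also a $\delta$-certificate for the original LP.
\end{thm}

\begin{proof}
\emph{Relaxation.} Write each equality as two inequalities, giving a system $\widehat Ax\ge\widehat b$, and put
\[
A^\circ:=\widehat A+\tfrac\varepsilon2|\widehat A|,
\qquad
b^\circ:=\widehat b-\tfrac\varepsilon2|\widehat b|-\tfrac\delta2\one,
\qquad
c^\circ:=c-\tfrac\varepsilon2|c|-\tfrac\delta2\one .
\]
Let $N$ be the order of $Q:=\frac12Q(A^\circ,b^\circ,c^\circ)$, and set $r:=\delta^3/120$ and $\beta:=r/(3N)$. Apply Theorem~\ref{thm:skew} with tolerances $\varepsilon/8$ and $\zeta:=\beta^2/(2N)$. Write $2Q'=Q(A',b',c')$. Its entries lie in $[-2,2]$, and
\[
|A'-A^\circ|\le\tfrac\varepsilon4|\widehat A|,
\qquad
|b'-b^\circ|\le\tfrac\varepsilon4|\widehat b|+\tfrac\delta{32}\one,
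\qquad
|c'-c^\circ|\le\tfrac\varepsilon4|c|+\tfrac\delta{32}\one .
\]
Consequently, any $b''$ and $c''$ within $\ell_\infty$-distance $\delta/4$ of $b'$ and $c'$ satisfy
\begin{equation}
0\le A'-\widehat A\le\varepsilon|\widehat A|,
\qquad
0<\widehat b-b''\le\varepsilon|\widehat b|+\delta\one,
\qquad
0<c-c''\le\varepsilon|c|+\delta\one .
\label{eq:onesided}
\end{equation}

\emph{Rounding.} Let $g:=2Q'z$, so that $g\ge-(\beta^2/N)\one$. Since $z^\top g=0$, we have $z_ig_i\le\beta^2$. Thus $g_i<\beta$ whenever $z_i>\beta$. Replace every coordinate $z_i\le\beta$ by zero and recompute $g$, which changes its entries by at most $2N\beta$. Now $g\ge-r\one$, and $|g_i|\le r$ whenever $z_i>0$. Write $z=(x,y,\tau)$.

Suppose that $\tau\ge4r/\delta$. Put $\xi_i:=g_i$ if $z_i>0$ and $\xi_i:=\min\{g_i,0\}$ otherwise. Then $\|\xi\|_\infty\le r$, and $g-\xi$ is nonnegative and complementary to $z$. Let $\xi_x$ and $\xi_y$ be its blocks, and set $c'':=c'-\xi_x/\tau$ and $b'':=b'+\xi_y/\tau$. The pair $(x/\tau,y/\tau)$ is feasible and complementary for $(A',b'',c'')$, so it is exactly optimal.

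Suppose instead that $\tau<4r/\delta$. Then
\[
A'x\ge-\frac{9r}\delta\one,
\qquad
A'^\top y\le\frac{9r}\delta\one,
\qquad
b'^\top y-c'^\top x\ge-r .
\]
Since $\tau<1$, some coordinate of $(x,y)$ equals one. Setting $b'':=b'+\frac\delta4\one$ and $c'':=c'-\frac\delta4\one$ gives $b''^\top y-c''^\top x\ge\delta/4-r\ge\delta/5$. So $b''^\top y\ge\delta/10$ or $c''^\top x\le-\delta/10$. Because $90r/\delta^2\le\delta$, one of $10y/\delta$ and $10x/\delta$ is a $\delta$-certificate for $(A',b'',c'')$.

Rename the resulting vectors $x$ and $y$. Since $y\ge0$, \eqref{eq:onesided} gives $\widehat A^\top y\le A'^\top y$, $\widehat b^\top y\ge b''^\top y$ and $c''\le c$. This proves the last two claims of the theorem, once each equality receives the difference of its two multipliers.

\emph{Equality rows.} An original equality has become $a_+^\top x\ge b_+$ and $a_-^\top x\le b_-$, with multipliers $y_+$ and $y_-$. By \eqref{eq:onesided}, $a_+\ge a_-$ and $b_+<b_-$. Every convex combination of $(a_+,b_+)$ and $(a_-,b_-)$ is allowed by \eqref{eq:neighbor}. We choose one as the perturbed equality.

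In case (i), choose the combination that $x$ satisfies with equality. The two slacks have positive sum, so at most one multiplier is positive. If one is positive, its row is tight and is the chosen combination. Optimality is therefore preserved.

In case (ii), subtract $\min\{y_+,y_-\}$ from both multipliers. This does not increase $A'^\top y$ or decrease $b''^\top y$. Keep the row whose multiplier is positive, or either row if both vanish.

In case (iii), $a_+^\top x\ge-\delta$ and $a_-^\top x\le\delta$. Hence some convex combination $a$ satisfies $|a^\top x|\le\delta$.
\end{proof}

A certificate for a neighbor need not describe the status of the original LP. The next two corollaries give conditions under which the output is an optimal pair.

\begin{cor}
\label{cor:bounded}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:lp} is feasible, that it contains the rows $-x_j\ge-1$ for all $j$, and that $\delta<1/(4n)$. Then the algorithm returns an exactly optimal pair of a neighbor whose optimal value is at most that of \eqref{eq:lp}.
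\end{cor}

\begin{proof}
The original LP has a feasible point of $\ell_1$-norm at most $n<1/\delta$, which excludes (ii). In case (iii), the perturbed bound rows would give $x\le2\delta\one$, so $|\widetilde c^\top x|\le4n\delta<1$. Hence (i) holds, and weak duality for the original LP gives the last claim.
\end{proof}

\begin{cor}
\label{cor:support}
In the setting of Theorem~\ref{thm:main}, suppose that every $(\varepsilon,\delta)$-neighbor has an optimal pair with $\|x\|_1,\|y\|_1<1/\delta$, and that all primal optimal solutions of all these neighbors have the same support $J$. Then $J$ can be computed in deterministic time $s^{1+o(1)}\varepsilon^{-2}$.
\end{cor}

\begin{proof}
The norm bounds exclude (ii) and (iii). The vector $x$ returned in case (i) has support $J$.
\end{proof}

For a nondegenerate LP with equality rows, $J$ is the optimal basis of the original problem. Thus a basis that tolerates relative errors of size $s^{-o(1)}$ and inverse polynomial additive errors in $b$ and $c$, with solutions of polynomially bounded norm, can be found in time $s^{1+o(1)}$.

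\section{Conclusion}
\label{sec:conclusion}

For LPs in nonnegative variables with normalized data, a small entrywise perturbation suffices to obtain an exactly optimal pair or an approximate Farkas certificate in almost-linear time. The HSD embedding makes this possible because its solutions are circulations. Local price differences can be removed by routing, and once prices vary slowly, skew-symmetry makes them a direction of progress.

Several questions remain open. We have not analyzed finite precision, and we do not know whether the factor $\varepsilon^{-2}$ can be reduced. Theorem~\ref{thm:main} does not cover free variables, since splitting such a variable lets its two columns be perturbed differently. It would also be useful to know whether the two moves can be found by simple methods and used alongside a practical first-order solver.

\begin{thebibliography}{99}

\bibitem{AHLT} S.~Alstrup, J.~Holm, K.~de Lichtenberg, and M.~Thorup, \emph{Maintaining information in fully dynamic trees with top trees}, ACM Trans. Algorithms 1 (2005).

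\bibitem{AHLL} D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin, \emph{Faster first-order primal-dual methods for linear programming using restarts and sharpness}, Math. Program. 201 (2023).

\bibitem{BCKLMPS} J.~van den Brand, L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, M.~Probst Gutenberg, and S.~Sachdeva, \emph{Almost-linear time algorithms for decremental graphs: Min-cost flow from duality}, FOCS 2024.

\bibitem{BLLSSSW} J.~van den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford, Z.~Song, and D.~Wang, \emph{Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances}, STOC 2021.

\bibitem{BvN} G.~W. Brown and J.~von Neumann, \emph{Solutions of games by differential equations}, Contributions to the Theory of Games I, Princeton University Press, 1950.

\bibitem{CKLMP} L.~Chen, R.~Kyng, Y.~P. Liu, S.~Meierhans, and M.~Probst Gutenberg, \emph{Almost-linear time algorithms for incremental graphs: Cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow}, STOC 2024.

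\bibitem{CKLPPS} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva, \emph{Maximum flow and minimum-cost flow in almost-linear time}, FOCS 2022.

\bibitem{CC} D.~Cheung and F.~Cucker, \emph{Solving linear programs with finite precision: I. Condition numbers and random programs}, Math. Program. 99 (2004).

\bibitem{CLS} M.~B. Cohen, Y.~T. Lee, and Z.~Song, \emph{Solving linear programs in the current matrix multiplication time}, J. ACM 68 (2021).

\bibitem{CHTV} R.~Cole, C.~Hertrich, Y.~Tao, and L.~A. V\'egh, \emph{A first order method for linear programming parameterized by circuit imbalance}, arXiv:2311.01959.

\bibitem{DNR} M.~Derezi\'nski, Y.~Nakatsukasa, and E.~Rebrova, \emph{Towards universal convergence of backward error in linear system solvers}, arXiv:2604.16075.

\bibitem{Gale} D.~Gale, \emph{A theorem on flows in networks}, Pacific J. Math. 7 (1957).

\bibitem{GK07} N.~Garg and J.~K\"onemann, \emph{Faster and simpler algorithms for multicommodity flow and other fractional packing problems}, SIAM J. Comput. 37 (2007).

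\bibitem{GK95} M.~D. Grigoriadis and L.~G. Khachiyan, \emph{A sublinear-time randomized approximation algorithm for matrix games}, Oper. Res. Lett. 18 (1995).

\bibitem{KMP} R.~Kyng, S.~Meierhans, and M.~Probst Gutenberg, \emph{A dynamic shortest paths toolbox: Low-congestion vertex sparsifiers and their applications}, STOC 2024.

\bibitem{LuTang} H.~Lu and B.~Tang, \emph{H-PDLP: GPU-accelerated linear programming via generalized PDHG and homogeneous self-dual embedding}, arXiv:2610.17695.

\bibitem{SCS} B.~O'Donoghue, E.~Chu, N.~Parikh, and S.~Boyd, \emph{Conic optimization via operator splitting and homogeneous self-dual embedding}, J. Optim. Theory Appl. 169 (2016).

\bibitem{OP} W.~Oettli and W.~Prager, \emph{Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides}, Numer. Math. 6 (1964).

\bibitem{Renegar} J.~Renegar, \emph{Some perturbation theory for linear programming}, Math. Program. 65 (1994).

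\bibitem{Rohn} J.~Rohn, \emph{Stability of the optimal basis of a linear program under uncertainty}, Oper. Res. Lett. 13 (1993).

\bibitem{Truly} \emph{Solving linear programs in truly matrix multiplication time}, arXiv:2612.24403.

\bibitem{YTM} Y.~Ye, M.~J. Todd, and S.~Mizuno, \emph{An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm}, Math. Oper. Res. 19 (1994).

\bibitem{Young} N.~E. Young, \emph{Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs}, arXiv:1407.3015.

\end{thebibliography}

\end{document}
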